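\documentclass{autart}

\usepackage{amsmath,amssymb}

\newtheorem{rmrk}{Remark}
\newtheorem{assm}{Assumption}
\newtheorem{lemma}{Lemma}

\def\rea{\mathbb{R}}
\def\calj{\mathcal{J}}
\def\calp{\mathcal{P}}
\def\calr{\mathcal{R}}
\def\calv{\mathcal{V}}
\def\eps{\varepsilon}
\def\col{\operatorname{col}}
\def\sat{\operatorname{sat}}

\begin{document}

\begin{frontmatter}

\title{Global PI Speed Regulation of Frictionless Permanent Magnet Synchronous Motors: Partially Limited Nested Loops and an Exact Critical Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that nested PI loops on the speed and the currents can globally asymptotically stabilize a permanent magnet synchronous motor that has no viscous friction and drives an unknown constant load. No decoupling terms are used, and one sufficiently high setting of the current gains serves a whole compact range of motors, loads and feasible set-points. The result covers arbitrary saliency, and maximum torque per Ampere references that do not cancel the magnet flux. It assumes that the current command, the speed integrator and the $q$-axis integrator are limited, and that the $d$-axis integrator and the voltage are not. If the $d$-axis integrator is limited too, global stability of the loaded frictionless motor is impossible. For non-salient motors the speed PI may be left unlimited instead. For these motors we also treat a linear PI speed controller with proportional current feedback: without friction, some proportional speed gain makes it globally stabilizing if and only if the load is below an explicit critical value.
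\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec1}

A typical drive for a permanent magnet synchronous motor (PMSM) contains three PI controllers. One converts the speed error into a current command, and the other two convert the current errors into voltages. Time-scale separation explains why this works on a bounded set of states, but it says nothing about global asymptotic stability (GAS). The stator reactance grows with the speed and eventually exceeds any fixed current gain, after which the currents no longer follow their commands.

Ortega, Monshizadeh, Monshizadeh, Bazylev and Pyrkin \cite{ORTetal} used passivity of the incremental model to prove GAS of the current loops, with a load torque that is either known or estimated from the motor model. Their argument needs a known viscous friction coefficient $R_m>0$, and for a nonzero load their lower bound on the gain grows like $1/R_m$. They identify this as the main theoretical weakness of the result, and suggest that friction may be unavoidable for a simple PI structure. They also leave open the outer speed PI and the use of reluctance torque. Earlier global results \cite{HERetalijc,HERetalcst} add nonlinear terms to the controller and, as noted in \cite{ORTetal}, also assume friction. The closest later work known to us is that of Verrelli and Tomei \cite{VERTOM}. They use persistency of excitation arguments to prove GAS for a smooth version of the industrial scheme that includes the outer PI action, for non-salient motors.

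This paper shows that friction can be dispensed with. We work with the model of \cite{ORTetal}, which has a constant load and no voltage limit, and we allow $R_m=0$. The contributions are the following.
\begin{itemize}
\item For motors of any saliency, the three nested PIs ensure GAS of a feasible set-point when the current gains are high enough and the current command and all integrators, except that of the $d$-axis, are limited (Proposition \ref{pro1}). The speed gains are arbitrary positive numbers, and only bounds on the parameters and the load are needed. The $d$-axis reference may exploit reluctance torque as long as it does not cancel the magnet flux.
\item The exception cannot be removed: if everything is limited, a loaded frictionless motor can run away (Lemma \ref{lem1}). For non-salient motors one may instead limit both current integrators and leave the speed PI unlimited (Proposition \ref{pro2}).
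\item For a non-salient motor, consider a linear PI from speed error to voltage, with integral gain $K_I$, together with proportional current feedback of gain $k_p$. Without friction, some proportional speed gain gives GAS if and only if
$$
|\tau_L|<\frac1{L_d}\sqrt{2n_p\Phi J(R_s+k_p)K_I},
$$
in the notation of Section \ref{sec2} (Proposition \ref{pro3}). The linearized model does not reveal this threshold.
\end{itemize}
We are not aware of an earlier global result for nested PI control of frictionless salient motors, or of an exact load threshold of this kind.

The incremental energy used in \cite{ORTetal} is not enough here, because its derivative contains a product of current and speed errors that only friction dominates. For salient motors we combine the power balance with a second balance equation, for the flux, in which the speed does not appear. Together they show that the magnet winds up the $d$-axis integrator in a direction that brakes the rotor, whichever way it turns. For the linear controller we construct a storage function whose level sets are arcs of logarithmic spirals. These arcs cease to close at the critical load.

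Section \ref{sec2} recalls the model and Section \ref{sec3} describes the controllers. The dissipation estimates are derived in Section \ref{sec4} and used in Section \ref{sec5} to prove the main results. Section \ref{sec6} lists some open questions.

\noindent{\bf Notation.} The Euclidean norm is $|\cdot|$, and $\tilde{(\cdot)}:=(\cdot)-(\cdot)^\star$ is the deviation from an equilibrium value. The letters $c$ and $C$ stand for positive constants that may change from line to line, and $f=O(g)$ means $|f|\le Cg$. A property holds \emph{eventually} if it holds after a finite time, which may depend on the solution, the gains and the motor. Relations involving time derivatives hold almost everywhere.

\section{Motor Model}
\label{sec2}

As in \cite{ORTetal}, the motor is described in the $dq$ frame by
\begin{equation}
\label{sys}
\begin{split}
L_d\tfrac{d}{dt} i_d&=-R_si_d+\omega L_qi_q+v_d,\\
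L_q\tfrac{d}{dt} i_q&=-R_si_q-\omega L_di_d-\omega\Phi+v_q,\\
J\dot\omega&=-R_m\omega+\tau(i)-\tau_L,\qquad \tau(i):=n_p[\Phi+(L_d-L_q)i_d]\,i_q .
\end{split}
\end{equation}
Here $i=\col(i_d,i_q)$ is the current, $v=\col(v_d,v_q)$ the voltage, $\omega$ the electrical speed and $\tau_L$ the constant load torque. The inductances $L_d,L_q$, the resistance $R_s$, the magnet flux $\Phi$, the inertia $J$ and the pole factor $n_p$ are positive. The friction coefficient satisfies only $R_m\ge0$.

Define
$$
L:=\begin{bmatrix}L_d&0\\0&L_q\end{bmatrix},\qquad
\calj:=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
\psi=\col(\psi_d,\psi_q):=Li+\col(\Phi,0).
$$
In terms of the flux $\psi$ we have
\begin{equation}
\label{flux}
\dot\psi=-R_si-\omega\calj\psi+v,\qquad \tau(i)=n_p\,i^\top\calj\psi ,
\end{equation}
and the energy $H:=\frac12i^\top Li+\frac{J}{2n_p}\omega^2$ obeys
\begin{equation}
\label{powbal}
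\dot H=-R_s|i|^2+i^\top v-(R_m\omega^2+\tau_L\omega)/n_p .
\end{equation}

\section{Problem Formulation}
\label{sec3}

The goal is to regulate the speed to a constant $\omega^\star$, which requires the torque
$$
\tau^\star:=\tau_L+R_m\omega^\star .
$$

\begin{assm}\rm
\label{ass1}
The data $(L_d,L_q,R_s,\Phi,J,n_p,R_m,\tau_L,\omega^\star)$ belong to a known compact set $\calp\subset(0,\infty)^6\times[0,\infty)\times\rea^2$.
\end{assm}

For $a\in(0,\infty]$, let $\sat_a$ be the projection onto $[-a,a]$. An integrator clamped to this interval is written $\dot\xi=\Pi_a(\xi,f)$, where $\Pi_a(\xi,f)=0$ if $|\xi|=a$ and $\xi f>0$, and $\Pi_a(\xi,f)=f$ otherwise. For $\xi,\xi^\star\in[-a,a]$,
\begin{equation}
\label{proj}
|\Pi_a(\xi,f)|\le|f|,\qquad (\xi-\xi^\star)\Pi_a(\xi,f)\le(\xi-\xi^\star)f .
\end{equation}
The nested PI controller is
\begin{equation}
\label{pi}
\begin{aligned}
\dot\chi&=\Pi_{\bar\chi}(\chi,-a_I\tilde\omega), & s&=\sat_{\bar s}(\chi-a_P\tilde\omega),\\
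i^r&=\col(h(s),s), & e&=\col(e_d,e_q)=i-i^r,\\
\dot w_d&=\Pi_{\bar w_d}(w_d,-k_ie_d), & \dot w_q&=\Pi_{\bar w_q}(w_q,-k_ie_q),\\
v&=-k_pe+w, & w&=\col(w_d,w_q).
\end{aligned}
\end{equation}
The function $h$ gives the $d$-axis reference. The speed gains $a_P,a_I>0$ and the ratio $k_i/k_p>0$ are arbitrary and fixed, as are $h$ and the four limits. The only tuning parameter is $k_p$. We write $T(s):=\tau(\col(h(s),s))$ and study three scenarios.

\begin{description}
\item[S1] \emph{Any saliency, unlimited $d$-axis integrator.} The controller is \eqref{pi} with $\bar\chi<\bar s<\infty$, $\bar w_q<\infty$ and $\bar w_d=\infty$. The function $h$ is $C^1$ on $[-\bar s,\bar s]$ and satisfies there, for all data in $\calp$,
\begin{equation}
\label{hcon}
(L_d-L_q)h(s)\ge0,\qquad (L_d-L_q)\,s\,h'(s)\ge0,\qquad \Phi+L_dh(s)>0 .
\end{equation}
\item[S2] \emph{No saliency, unlimited speed PI.} Here $L_d=L_q$ on $\calp$, and the controller is \eqref{pi} with $h=0$, $\bar\chi=\bar s=\infty$ and $\bar w_d,\bar w_q<\infty$.
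\item[S3] \emph{No saliency, linear control.} Here $L_d=L_q$ on $\calp$, and
\begin{equation}
\label{lin}
\dot\vartheta=\tilde\omega,\qquad v_d=-k_pi_d,\qquad v_q=-k_pi_q-K_P\tilde\omega-K_I\vartheta,
\end{equation}
with fixed $k_p\ge0$ and $K_I>0$. The tuning parameter is $K_P$.
\end{description}

In S1 and S2 we have $T'\ge n_p\Phi$. The limits must leave room for the set-point.

\begin{assm}\rm
\label{ass2}
In S1 and S2, for all data in $\calp$, the equation $T(\chi^\star)=\tau^\star$ has a solution with $|\chi^\star|\le\bar\chi$. With
$$
i^\star:=\col(h(\chi^\star),\chi^\star),\qquad w^\star:=R_si^\star+\omega^\star\calj\psi^\star,
$$
we also have $|w_d^\star|\le\bar w_d$ and $|w^\star_q|\le\bar w_q$.
\end{assm}

The desired equilibrium is then $(i^\star,\omega^\star,\chi^\star,w^\star)$. Its global stability refers to all motor states and all integrator states within their limits. The closed loop is a locally Lipschitz vector field projected on a box, so it has unique absolutely continuous solutions in forward time \cite{DUPNAG}. They exist for all $t\ge0$, because by \eqref{powbal} and \eqref{proj} the quantity $1+H+\chi^2+|w|^2$ grows at most exponentially.

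\begin{rmrk}\rm
The choice $h=0$ of \cite{ORTetal} satisfies \eqref{hcon} for every motor. The maximum torque per Ampere curve of a salient motor,
$$
h(s)=\frac{\sqrt{\Phi^2+4(L_d-L_q)^2s^2}-\Phi}{2(L_d-L_q)},
$$
satisfies the first two conditions. It still does if it is computed from nominal parameters with the correct sign of $L_d-L_q$. The third condition says that the reference does not cancel the magnet flux.
\end{rmrk}

The next lemma explains why each scenario leaves an integrator unlimited. It applies to \eqref{pi} with four finite limits and, with $k_p=0$, to every controller with bounded voltage.

\begin{lemma}\rm
\label{lem1}
Let $R_m=0$ and $\tau_L\ne0$. Suppose that a controller ensures $|v+k_pi|\le\bar v$ for some constants $k_p\ge0$ and $\bar v$. Then $|\omega(t)|\to\infty$ from a nonempty open set of initial motor states.
\end{lemma}

\begin{pf}
By \eqref{flux}, $\psi^\top\dot\psi\le-(R_s+k_p)\psi^\top i+\bar v|\psi|$, so a large ball in the $\psi$-plane is forward invariant. In that ball,
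$$
0\le H-\tfrac{J}{2n_p}\omega^2\le C,\qquad \dot H\ge-C-\tau_L\omega/n_p .
$$
Take $-\tau_L\omega(0)$ large. As long as $H\ge H(0)$, the speed stays large and keeps its sign, so $\dot H\ge1$. Hence $\dot H\ge1$ for all time.
\end{pf}

\section{Dissipativity Analysis}
\label{sec4}

In Subsections \ref{subsec41} and \ref{subsec42} we suppose that Assumptions \ref{ass1} and \ref{ass2} hold, and we set
$$
\eps:=\frac1{R_s+k_p},\qquad \lambda:=\eps k_i .
$$
The constants $c,C$ do not depend on $k_p$, on the data in $\calp$ or on the solution. We take $\eps$ small, so that in particular $c\le\lambda\le C$.

\subsection{Convergence of bounded solutions}
\label{subsec41}

We first record what time-scale separation provides. The proof is a composite Lyapunov argument of the usual singular perturbation type \cite{KOKetal}, arranged to accommodate the limits.

\begin{lemma}\rm
\label{lem2}
Consider S1 or S2 and fix $M>0$. For all sufficiently large $k_p$ and all data in $\calp$, the equilibrium is locally exponentially stable. Moreover, it attracts every solution that eventually satisfies $|i|,|\omega|,|\chi|\le M$.
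\end{lemma}

\begin{pf}
Increase $M$ so that it exceeds all equilibrium values, and work in the set where $|i|,|\omega|,|\chi|\le M$. Put $\eta:=\eps\tilde w$ and $\rho:=|\col(e,\eta,\tilde\omega,\tilde\chi)|$. On this set $i^r-i^\star$, $\tilde\psi$, $\dot\omega$ and $\frac{d}{dt}i^r$ are $O(\rho)$. Hence
\begin{align*}
\eps L\dot e&=-e+\eta-\eps\big[R_s(i^r-i^\star)+\omega\calj\psi-\omega^\star\calj\psi^\star+L\tfrac{d}{dt}i^r\big]\\
&=-e+\eta+O(\eps\rho).
\end{align*}
By \eqref{proj}, $|\dot\eta|\le\lambda|e|$ and $\eta^\top\dot\eta\le-\lambda\eta^\top e$. The function
$$
Q:=\tfrac\eps2e^\top Le-\eps\eta^\top Le+\tfrac1\lambda|\eta|^2
$$
is positive definite for small $\eps$, and
$$
\dot Q\le-|e-\eta|^2-2\eta^\top e+C\eps\rho^2=-|e|^2-|\eta|^2+C\eps\rho^2 .
$$
The mechanical equation reads $J\dot{\tilde\omega}=-R_m\tilde\omega+T(s)-\tau^\star+O(|e|)$. Since $s-\chi$ has the sign of $-\tilde\omega$ and $c|\tilde\omega|\le|s-\chi|\le a_P|\tilde\omega|$, we have $\tilde\omega[T(s)-T(\chi)]\le-c\tilde\omega^2$. In S1 the lower bound uses $\bar\chi<\bar s$. Define
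$$
Y:=\frac J2\tilde\omega^2+\frac1{a_I}\int_{\chi^\star}^{\chi}[T(\sigma)-\tau^\star]\,d\sigma-\delta J\tilde\omega\tilde\chi,\qquad 0<\delta\le1 .
$$
Using \eqref{proj} and $T'\ge n_p\Phi$ we get
$$
\dot Y\le-c\tilde\omega^2-\delta\big(c\tilde\chi^2-C|\tilde\chi\tilde\omega|-C\tilde\omega^2\big)+C(|\tilde\omega|+|\tilde\chi|)|e| .
$$
Fix $\delta$ small. Then $Y$ is comparable to $\tilde\omega^2+\tilde\chi^2$, and $\dot Y\le-c(\tilde\omega^2+\tilde\chi^2)+C|e|^2$. For a small fixed $\delta_1>0$ it follows that $\dot Q+\delta_1\dot Y\le-(c-C\eps)\rho^2$. This proves both claims.
\end{pf}

It remains to bring every solution into a bounded set that does not grow with $k_p$.

\subsection{An ultimate bound for motors of any saliency}
\label{subsec42}

\begin{lemma}\rm
\label{lem3}
In S1 there is a constant $M$ such that, for all sufficiently large $k_p$ and all data in $\calp$, every solution eventually satisfies $|i|,|\omega|\le M$.
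\end{lemma}

\begin{pf}
Write $h$ for $h(s)$ and define
$$
\Omega:=\eps\omega,\qquad \zeta:=\eps w_d,\qquad \phi:=\Phi+L_dh,\qquad u:=\eps\big[k_pi^r+\col(0,w_q)\big].
$$
The limits and \eqref{hcon} give $c\le\phi\le C$ and $u=\col(u_d,u_q)=i^r+O(\eps)=O(1)$. The closed loop satisfies
\begin{equation}
\label{scaled}
\begin{split}
\eps\dot\psi&=-i-\Omega\calj\psi+u+\col(\zeta,0),\\
\dot\zeta&=-\lambda(i_d-h),\\
J\dot\Omega&=-R_m\Omega+\eps[\tau(i)-\tau_L].
\end{split}
\end{equation}
We use the two storage functions
$$
E:=\frac{J\Omega^2}{2n_p}+\frac{\eps^2}2i^\top Li+\frac{\eps\zeta^2}{2\lambda},\qquad
W:=\frac\eps2|\psi|^2+\frac{L_d\zeta^2}{2\lambda}.
$$
Their derivatives along \eqref{scaled} are
\begin{align}
\label{dote}
\dot E&=-R_m\Omega^2/n_p+\eps\big(-|i|^2+u^\top i+h\zeta-\tau_L\Omega/n_p\big),\\
\label{dotw}
\dot W&=-\psi^\top i+u^\top\psi+\phi\zeta .
\end{align}
Let $\ell:=\max\{L_d,L_q\}+\ell_0$, where $\ell_0>0$ is fixed and so small that
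\begin{equation}
\label{ell}
\phi/\ell-h\ge c .
\end{equation}
This is clear where $h\le0$. Where $h>0$, \eqref{hcon} gives $L_d\ge L_q$, and \eqref{ell} follows from $\phi/L_d-h=\Phi/L_d$.

In each step below we discard an initial time interval, so that the bounds of the earlier steps hold.

\emph{Step 1: the integrator bounds the flux.} From \eqref{scaled},
$$
\eps\tfrac d{dt}|\psi|\le-|\psi|/\ell+|\zeta|+C,\qquad |\dot\zeta|\le C(1+|\psi|).
$$
For small $\eps$ the function $f:=|\psi|-2\ell|\zeta|$ therefore satisfies $\eps\dot f\le-f/(2\ell)+C$. Hence eventually
\begin{equation}
\label{cone}
|\psi|+|i|\le C(1+|\zeta|).
\end{equation}

\emph{Step 2: the integrator is bounded from below.} By \eqref{dotw}, $\dot W\le C+\phi\zeta$. So there is a constant $\zeta_1>0$ such that $\dot W\le-1$ whenever $\zeta\le-\zeta_1$. As $W\ge0$, the solution must leave this region. Any later visit starts at $\zeta=-\zeta_1$, where $W\le C$ by \eqref{cone}, and $W$ decreases during the visit. Hence eventually
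\begin{equation}
\label{lower}
\zeta\ge-C .
\end{equation}

\emph{Step 3: the drift of the integrator.} Define
$$
D:=1+L_dL_q\Omega^2,\qquad \zeta_0:=L_q\Omega(\phi\Omega-s),\qquad
\xi:=\zeta-\eps\lambda\,\frac{\psi_d+L_q\Omega\psi_q}{D}.
$$
By \eqref{cone},
\begin{equation}
\label{close}
|\xi-\zeta|\le C\eps(1+|\zeta|).
\end{equation}
Eliminating $i_q$ between the two flux equations gives
$$
D(i_d-h)=\zeta-\zeta_0+(u_d-h)+L_q\Omega(u_q-s)-\eps(\dot\psi_d+L_q\Omega\dot\psi_q).
$$
The flux derivatives thus cancel in $\dot\xi$. The derivatives of $1/D$ and $\Omega/D$ with respect to $\Omega$ are $O(1/D)$, so
\begin{equation}
\label{drift}
D\dot\xi=\lambda(\zeta_0-\zeta)+O\big(\eps(1+|\Omega|+|\psi||\dot\Omega|)\big).
\end{equation}
Note that the leading term $L_q\phi\Omega^2$ of $\zeta_0$ is positive for both directions of rotation.

\emph{Step 4: a Lyapunov function for large states.} Define $S>0$ by
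\begin{equation}
\label{defs}
\begin{split}
S^2&:=1+E-\frac\eps\ell W\\
&\phantom{:}=1+\frac{J\Omega^2}{2n_p}+\Big(1-\frac{L_d}\ell\Big)\frac{\eps\zeta^2}{2\lambda}+\frac{\eps^2}2\Big(i^\top Li-\frac{|\psi|^2}\ell\Big).
\end{split}
\end{equation}
By the choice of $\ell$, both $i^\top Li-|\psi|^2/\ell$ and $|i|^2-\psi^\top i/\ell$ are at least $c|i|^2-C$. For small $\eps$, then, $S$ is well defined, $S\ge\frac12$ and $\Omega^2+\eps\zeta^2\le CS^2$. Combining \eqref{dote}, \eqref{dotw}, \eqref{ell} and \eqref{lower} we obtain
\begin{equation}
\label{dots}
\dot S\le\eps\Big(C_1-c_1\frac{|i|^2+|\zeta|}{S}\Big)
\end{equation}
with fixed constants $c_1,C_1>0$. Fix $N_1\ge\max\{1,2(C_1+1)/c_1\}$ and consider
$$
V:=S-\eps N_2\min\{\xi,N_1S\},
$$
where the constant $N_2$ is chosen below. By \eqref{lower} and \eqref{close} the minimum is $O(S)$, so $S/2\le V\le2S$ for small $\eps$. At almost every time at which $\xi=N_1S$ these two functions have the same derivative. It is therefore enough to consider two cases.

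If $\xi\ge N_1S$, then $|\zeta|\ge N_1S/2$ by \eqref{close}. So \eqref{dots} gives $\dot S\le-\eps$, and
$$
\dot V=(1-\eps N_1N_2)\dot S\le-\eps/2 .
$$

If $\xi<N_1S$, then \eqref{cone}--\eqref{close} give $|\zeta|+|\psi|+|i|\le CS$. Thus \eqref{defs} reads $S^2=1+J\Omega^2/(2n_p)+O(\eps S^2)$, and for $S\ge2$ we get
$$
cS^2\le D\le CS^2,\qquad \zeta_0-\zeta\ge cS^2-CS .
$$
Also $|\dot\Omega|\le C(S+\eps|i|^2)$. Substitution in \eqref{drift} yields
$$
\dot\xi\ge c-C/S-C\eps-C\eps^2|i|^2/S .
$$
Hence there are constants $c_2>0$ and $S_0\ge2$, independent of $N_2$, such that $\dot\xi\ge c_2-C\eps^2|i|^2/S$ for $S\ge S_0$ and small $\eps$. Choose $N_2:=(C_1+1)/c_2$. For $S\ge S_0$ and small $\eps$,
$$
\dot V=\dot S-\eps N_2\dot\xi\le-\eps-\eps(c_1-CN_2\eps^2)|i|^2/S\le-\eps .
$$

We have shown that $\dot V\le-\eps/2$ whenever $V\ge2S_0$. Therefore eventually $S\le4S_0$.

\emph{Step 5: the currents are bounded.} We now have $|\Omega|\le C$ and $\eps\zeta^2\le C$. By \eqref{cone}, $\eps|i|^2\le C$, and so $|\dot\Omega|\le C$. Equation \eqref{drift} becomes
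$$
D\dot\xi=-\lambda\xi+O(1+\eps|\xi|),\qquad 1\le D\le C .
$$
Hence eventually $\xi$, $\zeta$, $\psi$ and $i$ are all $O(1)$.

\emph{Step 6: the speed is bounded.} Since $J\dot\omega=-R_m\omega+O(1)$, eventually $R_m|\omega|\le C$; this is trivial if $R_m=0$. Thus $\dot\omega=O(1)$ and $\dot\Omega=O(\eps)$. Put $\omega_1:=(\bar s+\bar\chi)/a_P$. When $|\tilde\omega|>\omega_1$ we have $s=-\bar s\operatorname{sign}\tilde\omega$ and $\dot s=0$. Otherwise $\dot s=O(1)$ and $\Omega=O(\eps)$. In both cases $\Omega\dot s=O(\eps)$, so $\dot\zeta_0=O(\eps)$. Now \eqref{drift} gives
$$
D\tfrac d{dt}(\xi-\zeta_0)=-\lambda(\xi-\zeta_0)+O(\eps),
$$
and eventually $\zeta=\zeta_0+O(\eps)$.

Let $i^0:=\col(h,s-\phi\Omega)$ and $\psi^0:=Li^0+\col(\Phi,0)$. Direct substitution shows that $i^0+\Omega\calj\psi^0=i^r+\col(\zeta_0,0)$. Since $\dot\psi^0=O(1)$,
$$
\eps\tfrac d{dt}(\psi-\psi^0)=-(L^{-1}+\Omega\calj)(\psi-\psi^0)+O(\eps).
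$$
As $\calj$ is skew-symmetric, eventually $i=i^0+O(\eps)$. The mechanical equation then takes the form
$$
J\dot{\tilde\omega}=T(s)-\tau^\star-\big(R_m+\eps n_p\phi[\Phi+(L_d-L_q)h]\big)\tilde\omega+O(\eps).
$$
The coefficient in parentheses is positive by \eqref{hcon}. For $|\tilde\omega|>\omega_1$ and small $\eps$ this implies
$$
J\tfrac d{dt}|\tilde\omega|\le-n_p\Phi(\bar s-\bar\chi)+C\eps\le-c .
$$
Hence eventually $|\tilde\omega|\le\omega_1$.
\end{pf}

\subsection{A spiral storage function for non-salient motors}
\label{subsec43}

Let $L_d=L_q$ and apply \eqref{lin} with an additional voltage $w(t)$. Put $r:=R_s+k_p$. For $w=0$ the only equilibrium has $\omega=\omega^\star$ and
\begin{equation}
\label{equlin}
i_q^\circ=\frac{\tau^\star}{n_p\Phi},\qquad i_d^\circ=\frac{L_d\omega^\star i_q^\circ}r,\qquad
\vartheta^\circ=-\frac{ri_q^\circ+\omega^\star(\Phi+L_di_d^\circ)}{K_I}.
\end{equation}
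Introduce the scales and coordinates
$$
\nu:=\sqrt{\frac{n_p\Phi K_I}{Jr}},\qquad I_0:=\frac{r\nu J}{n_p\Phi L_d},
$$
$$
\col(x,y):=\frac{i-i^\circ}{I_0},\qquad z:=\frac{L_d\tilde\omega}r,\qquad \theta:=\frac{\nu L_d(\vartheta-\vartheta^\circ)}r .
$$
In this subsection and the next, dots denote derivatives with respect to $\nu t$. The incremental model is
\begin{equation}
\label{nf}
\begin{aligned}
\alpha\dot x&=-x+(b+z)y+\gamma z+d_1, &\qquad \dot z&=y-\beta z,\\
\alpha\dot y&=-y-(b+z)x-\kappa z-\theta+d_2, & \dot\theta&=z,
\end{aligned}
\end{equation}
where $d=\col(d_1,d_2):=w/(rI_0)$ and
\begin{equation}
\label{par}
\alpha=\frac{L_d\nu}r,\quad b=\frac{L_d\omega^\star}r,\quad \beta=\frac{R_m}{J\nu},\quad
\gamma=\frac{L_d\tau^\star}{r\nu J},\quad \kappa=\frac{K_P+\Phi+L_di_d^\circ}{L_dI_0}.
\end{equation}
We use the variable $q:=\frac12z^2-\alpha x$. A combination of this type is classical for the Lorenz equations, whose relation to the motor model is well known \cite{HEM}. It satisfies
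\begin{equation}
\label{dotq}
\dot q=x-\gamma z-\beta z^2-by-d_1 .
\end{equation}

The following heuristic guides the next two proofs. At high speed and without friction one expects $x\approx-\theta/z$ and $q\approx z^2/2$. This leads to the planar equation $(\theta+2\gamma q)\,d\theta+2q\,dq=0$, which is a focus exactly when $\gamma^2<2$. We build a storage function from a first integral of this focus.

\begin{lemma}\rm
\label{lem4}
Fix $0<\gamma_0<\sqrt2$ and $\Lambda>0$. There is a constant $C_0$ such that the conditions
$$
0<\alpha\le\Lambda,\quad |b|\le\Lambda,\quad 0\le\beta\le\Lambda,\quad |\gamma|\le\gamma_0,\quad \kappa\ge C_0(\alpha+|b|+|\gamma|)
$$
imply the following.
\begin{itemize}
\item[(i)] For $d=0$ the origin of \eqref{nf} is GAS.
\item[(ii)] If $|d(t)|\le\bar d$ with $0<\bar d\le d_0$, then every solution eventually satisfies
$$
\alpha(x^2+y^2)+z^2+\theta^2\le C_2\bar d^{\,2}.
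$$
The constants $d_0,C_2>0$ depend only on $\gamma_0$, $\Lambda$ and a compact subinterval of $(0,\infty)$ containing $\kappa$.
\end{itemize}
\end{lemma}

\begin{pf}
Let $X:=\col(x,y,z)$ and $\varrho:=\alpha+|b|+|\gamma|$. In Steps 1--3 the constants depend only on $\gamma_0$ and $\Lambda$.

\emph{Step 1: the storage function.} Set $m(0,0):=1$ and, for $(\theta,q)\ne0$,
$$
m(\theta,q):=\exp\Big(-\frac{2\gamma}{\sqrt{2-\gamma^2}}\arg\big[\theta+\gamma|q|+j\sqrt{2-\gamma^2}\,|q|\big]\Big),
$$
where $j^2=-1$ and the argument lies in $[0,\pi]$. Define
$$
F(\theta,q):=\tfrac12m(\theta,q)\,(\theta^2+2\gamma\theta|q|+2q^2).
$$
Then $c\le m\le C$, $|m-1|\le C|\gamma|$, and $F$ is comparable to $\theta^2+q^2$. Differentiation for $q\ne0$ gives
\begin{equation}
\label{grad}
\partial_\theta F=m(\theta+2\gamma|q|),\qquad \partial_qF=2mq .
\end{equation}
These expressions are continuous on the plane, so $F$ is $C^1$. The function $m$ is homogeneous of degree zero and has Lipschitz constant at most $C|\gamma|$ on the unit circle. Consequently $\nabla F$ is globally Lipschitz, and
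\begin{equation}
\label{mlip}
|p|\,|m(p)-m(p')|\le C|\gamma|\,|p-p'|\qquad\text{for all }p,p'\in\rea^2 .
\end{equation}
We also need
$$
\hat m:=m(\theta,\tfrac12z^2+|z|),\qquad \mu:=z\hat m,\qquad
G:=\int_0^z\partial_qF(\theta,\tfrac12\sigma^2)\,d\sigma .
$$
For $z\ne0$, the gradient of $m$ at $(\theta,\frac12z^2+|z|)$ has norm at most $C/(|z|+z^2)$. So $\mu$ is a globally Lipschitz function of $(\theta,z)$, and $\dot\mu=O(|X|)$. The function $G$ satisfies $|G|\le C|z|^3$ and is Lipschitz in $\theta$ with constant $C|z|$. Writing $m$ for $m(\theta,q)$, we obtain
\begin{equation}
\label{dotg}
\dot G=\partial_qF(\theta,\tfrac12z^2)\dot z+O(z^2)=2mq(y-\beta z)+O(|X|^2).
\end{equation}

\emph{Step 2: dissipation in the speed error.} From \eqref{dotq}, \eqref{grad} and \eqref{dotg},
\begin{align*}
\dot F+b\dot G={}&m(\theta z+2qx)+2\gamma m(|q|-q)z-2\beta mq(z^2+bz)\\
&-2mqd_1+O(\varrho|X|^2).
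\end{align*}
The second and third terms on the right are at most $C\varrho|X|^2$, because
$$
0\le|q|-q\le2\alpha|x|,\qquad -q(z^2+bz)=-q(2q+2\alpha x+bz)\le\tfrac18(2\alpha x+bz)^2 .
$$
In the first term, \eqref{mlip} lets us replace $m$ by $\hat m$ with an error $O(|\gamma||X|^2)$. Since $2qx=z^2x-2\alpha x^2$, this gives
$$
\dot F+b\dot G\le\mu(\theta+zx)-2mqd_1+C\varrho|X|^2 .
$$
On the other hand, \eqref{nf} and $|z-\mu|\le C|\gamma z|$ give
$$
\big(\alpha\mu y+\tfrac12z^2\big)^{\displaystyle\cdot}\le-\mu(\theta+zx)-\kappa\hat mz^2+\mu d_2+C\varrho|X|^2 .
$$
The terms $\mu(\theta+zx)$ cancel in the sum. Thus $V_0:=F+bG+\alpha\mu y+\frac12z^2$ satisfies
\begin{equation}
\label{dotv0}
\dot V_0\le-c\kappa z^2+C\varrho|X|^2+C|d|(|X|+z^2).
\end{equation}

\emph{Step 3: dissipation in the currents.} Let
$$
V_1:=\tfrac\alpha2(x^2+y^2)+\tfrac\kappa2z^2+\theta z+\tfrac\beta2\theta^2 .
$$
Since $\gamma^2<2$,
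\begin{align*}
\dot V_1&=-x^2-y^2+\gamma xz+(1-\kappa\beta)z^2+xd_1+yd_2\\
&\le-\tfrac12(x^2+y^2)+2z^2+|d||X| .
\end{align*}
Put $U:=V_0+c_0\kappa V_1$. Choose first $c_0>0$ small and then $C_0$ large. As $\varrho\le\kappa/C_0$, \eqref{dotv0} gives
\begin{equation}
\label{dotu}
\dot U\le-\tfrac14c_0\kappa|X|^2+C(1+\kappa)|d|(|X|+z^2).
\end{equation}
Using $z^2\le2|q|+2\alpha|x|$, the sign-indefinite terms of $U$ are bounded, for any $\delta>0$, by
\begin{align*}
c_0\kappa|\theta z|&\le c_0\theta^2+\tfrac14c_0\kappa^2z^2,\\
|bG|+\alpha|\mu y|&\le\delta q^2+\big(\tfrac14+Cb^2/\delta\big)z^2+C\alpha^2(x^2+y^2).
\end{align*}
Recall that $\alpha,|b|\le\kappa/C_0$. With $c_0$ and $\delta$ small, and then $C_0$ large, we therefore also have
\begin{equation}
\label{posu}
U\ge c(\theta^2+q^2)+\tfrac14z^2+\tfrac14c_0\kappa\alpha(x^2+y^2).
\end{equation}

\emph{Step 4: dissipation in the integrator.} From here on the constants may depend on the interval containing $\kappa$. Let $V_2:=(z+\alpha y)\tanh\theta$. We have
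$$
\dot z+\alpha\dot y=-\theta-(\kappa+\beta)z-(b+z)x+d_2 .
$$
Together with $|\tanh\theta|\le1$ and $\tanh^2\theta\le\theta\tanh\theta$, this gives
$$
\dot V_2\le-\tfrac12\theta\tanh\theta+C(|X|^2+|d|^2).
$$
Also $|V_2|\le CU$ by \eqref{posu}. For small $\delta_2,d_0>0$ and $|d|\le d_0$, the function $\calv:=U+\delta_2V_2$ thus satisfies $\calv\ge U/2$ and, by \eqref{dotu},
$$
\dot\calv\le-c\big(|X|^2+\theta\tanh\theta\big)+C|d|^2 .
$$
It is locally Lipschitz, positive definite and radially unbounded, which proves (i). On the unit ball $\calv\le C(|X|^2+\theta^2)$. After reducing $d_0$, there is therefore a constant $C_3$ such that $\dot\calv\le-\bar d^{\,2}$ whenever $\calv\ge C_3\bar d^{\,2}$. With \eqref{posu} this proves (ii).
\end{pf}

\subsection{Runaway at and above the critical load}
\label{subsec44}

\begin{lemma}\rm
\label{lem5}
Let $\beta=0$, $d=0$ and $\gamma^2\ge2$. For all $\alpha>0$ and $b,\kappa\in\rea$, the system \eqref{nf} has a nonempty open set of initial conditions from which $|z|\to\infty$.
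\end{lemma}

\begin{pf}
Changing the signs of $y,z,\theta,b,\gamma$ leaves \eqref{nf} unchanged, so we may take $\gamma=-g$ with $g\ge\sqrt2$. Define
\begin{align*}
\varpi&:=b+z, & A&:=\varpi^2+\alpha\kappa-\alpha(\kappa z+\theta)/\varpi,\\
P&:=\varpi x+\kappa z+\theta, & B&:=gz\varpi-\theta-(\kappa+\alpha)z .
\end{align*}
A direct calculation gives
$$
\alpha\dot y=-y-P,\qquad \alpha\dot P=-P+Ay-B+\alpha Py/\varpi .
$$
Put
$$
p:=\frac\theta{z^2},\qquad \bar y:=\frac BA,\qquad f=\col(f_1,f_2):=\col\Big(y-\bar y,\,-\frac{P+\bar y}{\sqrt A}\Big),
$$
and consider, for a large number $Z$,
$$
\calr:=\big\{z>Z,\ \ 0<p<g/2-z^{-1/3},\ \ |f|<z^{-1/2}\big\}.
$$
For these $(z,\theta)$ we have $A=z^2+O(z)$ and $B=(g-p)z^2+O(z)$, with constants independent of $Z$. The map $(x,y)\mapsto f$ is then an affine bijection, so $\calr$ is open and nonempty. On its closure,
$$
y=g-p+O(z^{-1/2}),\qquad P,\dot A,\dot B=O(z),\qquad \dot{\bar y}=O(1/z).
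$$
We check that no solution can leave $\calr$.

First, $\dot z=y\ge g/4$ and $\dot\theta=z>0$, so the faces $z=Z$ and $p=0$ are not reached. Second,
$$
\alpha\dot f_1=-f_1+\sqrt Af_2+O(1/z),\qquad \alpha\dot f_2=-f_2-\sqrt Af_1+O(1/z).
$$
On the face $|f|=z^{-1/2}$ the derivative of $|f|-z^{-1/2}$ is therefore $-z^{-1/2}/\alpha+O(1/z)<0$. Third, let $\sigma:=z^{-1/3}$. On the face $p+\sigma=g/2$ we have $y=g/2+\sigma+O(z^{-1/2})$, so
$$
z(\dot p+\dot\sigma)=1-2py-\frac{\sigma y}3=1-\frac{g^2}2-\frac g6z^{-1/3}+O(z^{-1/2})<0 .
$$
Thus $\calr$ is forward invariant for large $Z$, and $\dot z\ge g/4$ in it.
\end{pf}

\section{Main Results}
\label{sec5}

\subsection{Nested PI control for motors of any saliency}

\begin{prop}\rm
\label{pro1}
Consider the motor \eqref{sys} with the controller \eqref{pi} in scenario S1, under Assumptions \ref{ass1} and \ref{ass2}. Fix any positive $a_P$, $a_I$ and $k_i/k_p$. There is a constant $k_p^{\tt min}$ such that, for every $k_p\ge k_p^{\tt min}$ and all data in $\calp$, including those with $R_m=0$, the equilibrium $(i^\star,\omega^\star,\chi^\star,w^\star)$ is GAS and locally exponentially stable.
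\end{prop}

\begin{pf}
By Lemma \ref{lem3} and $|\chi|\le\bar\chi$, every solution eventually satisfies $|i|,|\omega|,|\chi|\le M$, with $M$ independent of $k_p$. Apply Lemma \ref{lem2} with this $M$.
\end{pf}

\begin{rmrk}\rm
The set $\calp$ may contain a whole interval $0\le R_m\le R_m^{\tt max}$. Unlike the bound of \cite[Proposition 1]{ORTetal}, the required gain therefore stays finite as the friction vanishes. By Lemma \ref{lem1}, the statement is false for every finite $\bar w_d$ when $R_m=0$ and $\tau_L\ne0$.
\end{rmrk}

\subsection{Nested PI control with an unlimited speed loop}

\begin{prop}\rm
\label{pro2}
Under Assumptions \ref{ass1} and \ref{ass2}, the conclusion of Proposition \ref{pro1} also holds in scenario S2, that is, for non-salient motors with a linear speed PI and two clamped current integrators.
\end{prop}

\begin{pf}
Set $\vartheta=-\chi/a_I$, $K_P=k_pa_P$ and $K_I=k_pa_I$. The controller is then \eqref{lin} with the additional bounded voltage $w$, so \eqref{nf} applies. Let $k_p\to\infty$. Uniformly on $\calp$, $\nu$ has a positive limit, $I_0$ is of order $k_p$, and $i^\circ$ and $\vartheta^\circ$ are bounded. By \eqref{par}, $\alpha$ is of order $1/k_p$, $\beta$ is bounded, and
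$$
b,\gamma=O(k_p^{-1}),\qquad d=O(k_p^{-2}),\qquad \kappa\to a_P\sqrt{\frac{n_p\Phi}{Ja_I}}>0 .
$$
Lemma \ref{lem4}(ii) thus applies for large $k_p$, with uniform constants. It shows that eventually $x,y=O(k_p^{-3/2})$ and $z,\theta=O(k_p^{-2})$. In the original variables,
$$
i-i^\circ=O(k_p^{-1/2}),\qquad \tilde\omega,\ \vartheta-\vartheta^\circ=O(k_p^{-1}).
$$
So $i$, $\omega$ and $\chi$ are eventually bounded independently of $k_p$, and Lemma \ref{lem2} finishes the proof.
\end{pf}

\subsection{The critical load of the linear PI controller}

\begin{prop}\rm
\label{pro3}
Consider the motor \eqref{sys} with $L_d=L_q$ and the linear controller \eqref{lin} of scenario S3, under Assumption \ref{ass1}. Define
$$
\tau_c:=\frac1{L_d}\sqrt{2n_p\Phi J(R_s+k_p)K_I}\,.
$$
\begin{itemize}
\item[(i)] Suppose that $|\tau_L+R_m\omega^\star|<\tau_c$ throughout $\calp$. Then there is a constant $K_P^{\tt min}$ such that the equilibrium \eqref{equlin}, at which $\omega=\omega^\star$, is GAS for every $K_P\ge K_P^{\tt min}$ and all data in $\calp$.
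\item[(ii)] Suppose that $R_m=0$ and $|\tau_L|\ge\tau_c$. Then, for every $K_P\in\rea$, we have $|\omega(t)|\to\infty$ from a nonempty open set of initial conditions.
\end{itemize}
In particular, for a frictionless non-salient motor, some $K_P$ gives GAS if and only if $|\tau_L|<\tau_c$.
\end{prop}

\begin{pf}
By \eqref{par}, $\gamma^2=2(\tau^\star/\tau_c)^2$. In case (i), compactness of $\calp$ gives $|\gamma|\le\gamma_0<\sqrt2$ and a common bound on $\alpha$, $|b|$ and $\beta$. None of these depends on $K_P$, while $\kappa\to\infty$ uniformly as $K_P\to\infty$. Hence Lemma \ref{lem4}(i) applies. Claim (ii) is Lemma \ref{lem5}.
\end{pf}

\begin{rmrk}\rm
The choice $k_p=0$ is allowed. Below the critical load, one linear PI from the speed error to $v_q$ thus regulates a non-salient motor globally without any current measurement. The cost of omitting the current integrators is the residual current $i_d^\circ$ in \eqref{equlin}.
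\end{rmrk}

\begin{rmrk}\rm
For $\beta=0$ the linearization of \eqref{nf} has the characteristic polynomial
$$
\alpha^2p^4+2\alpha p^3+(1+b^2+\alpha\kappa)p^2+(\kappa+\alpha+b\gamma)p+1 .
$$
By the Routh--Hurwitz test it is stable for large $\kappa$, whatever the value of $\gamma$. For large $K_P$ the runaway solutions in (ii) therefore coexist with an exponentially stable equilibrium.
\end{rmrk}

\begin{rmrk}\rm
The critical load need not be far from the working range. Take the values $n_p=3$, $\Phi=0.236$, $J=3.61\times10^{-4}$, $R_s=6$, $k_p=15$ and $a_I=1.1$ of \cite{ORTetal}, in SI units, and set $K_I=k_pa_I$. For a non-salient motor with the $q$-axis inductance of that example, $55$~mH, the formula gives $\tau_c\approx7.7$~Nm. The load bound used in \cite{ORTetal} is $4.6$~Nm.
\end{rmrk}

\section{Conclusions and Future Research}
\label{sec6}

Viscous friction is not necessary for global PI regulation of the PMSM model \eqref{sys}. An unlimited integrator can take its place, and a loaded frictionless motor needs one. With sufficiently high current gains, the $d$-axis integrator does so for any saliency under the conditions of S1, and the speed integrator does so for non-salient motors under those of S2. For the linear controller of S3, the loads that a frictionless non-salient motor can sustain globally are exactly those below $\tau_c$.

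Several questions are not settled here.
\begin{itemize}
\item We have shown that $k_p^{\tt min}$ and $K_P^{\tt min}$ exist, but have not derived values suitable for tuning.
\item Proposition \ref{pro1} uses the clamp on the $q$-axis integrator. We do not know whether it can be removed when $R_m=0$.
\item Propositions \ref{pro2} and \ref{pro3} require exactly $L_d=L_q$. Without a current limit the reluctance torque is not a small perturbation at large states, and we make no claim for salient motors in those scenarios.
\item By Lemma \ref{lem1}, a voltage limit rules out global stability of a loaded frictionless motor for every controller. The region of attraction under a given voltage limit remains to be determined, as do the effects of magnetic saturation and sampling.
\end{itemize}

\begin{thebibliography}{9}

\bibitem{DUPNAG}
P. Dupuis and A. Nagurney, Dynamical systems and variational inequalities, {\it Annals of Operations Research}, vol. 44, pp. 7--42, 1993.

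\bibitem{HEM}
N. Hemati, Strange attractors in brushless DC motors, {\it IEEE Trans. Circuits and Systems I}, vol. 41, no. 1, pp. 40--45, 1994.

\bibitem{HERetalijc}
V. M. Hern\'andez-Guzm\'an and R. V. Carrillo-Serrano, Global PID position control of PM stepper motors and PM synchronous motors, {\it International Journal of Control}, vol. 84, no. 11, pp. 1807--1816, 2011.

\bibitem{HERetalcst}
V. M. Hern\'andez-Guzm\'an and R. Silva-Ortigoza, PI control plus electric current loops for PM synchronous motors, {\it IEEE Trans. Control Systems Technology}, vol. 19, no. 4, pp. 868--873, 2011.

\bibitem{KOKetal}
P. V. Kokotovi\'c, H. K. Khalil and J. O'Reilly, {\it Singular Perturbation Methods in Control: Analysis and Design}, Academic Press, 1986.

\bibitem{ORTetal}
R. Ortega, N. Monshizadeh, P. Monshizadeh, D. Bazylev and A. Pyrkin, Permanent magnet synchronous motors are globally asymptotically stabilizable with PI current control, {\it Automatica}, vol. 98, pp. 296--301, 2018. (arXiv:1806.01419.)

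\bibitem{VERTOM}
C. M. Verrelli and P. Tomei, Global stability for the inner and outer PI control actions in non-salient-pole PMSMs, {\it Automatica}, vol. 117, 108988, 2020.

\end{thebibliography}

\end{document}
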